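\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\umed}{\mathrm{umed}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Sharp efficiency bounds for optimal robust estimators on the integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\theta$ be a one-parameter natural exponential family on the nonnegative integers. Maronna and Yohai showed that the smallest gross-error sensitivity (GES) is attained by matching the uniform medians of the sample and of the model. We ask how much efficiency this estimator can lose. For the Poisson and binomial families, and for every family of sums of independent Bernoulli variables, we prove that its asymptotic efficiency exceeds $2/\pi$ at every parameter value. Hence it is always more efficient than the median is at the normal distribution. For every log-concave family the efficiency exceeds $(\log 2)^2$. Both constants are best possible, and both bounds extend to the Hampel-optimal estimators with any attainable GES. The proofs rest on two sharp inequalities between the standard deviation of an integer variable and its mean absolute deviation about a half-integer. We also show that the estimator is asymptotically normal even when $F_\theta(k)=1/2$ for some $k$.
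\end{abstract}

\section{Introduction}

Let $F_\theta$ be a family of distributions indexed by a real parameter. The robustness of an estimator of $\theta$ can be measured by its \emph{gross-error sensitivity} (GES), the supremum norm of its influence function. Hampel (1974) found the M-estimator with least asymptotic variance under a given bound on the GES. Its efficiency falls as the bound is tightened, and is lowest when the GES is as small as possible. In the normal location model this extreme estimator is the median, with efficiency $2/\pi=0.6366\ldots$ In the exponential scale model it is a multiple of the median, with efficiency $(\log2)^2=0.4804\ldots$

For families on the integers, Maronna and Yohai (2019) showed that the smallest GES is attained by solving
\begin{equation}
\umed(F_n)=\umed(F_{\widehat\theta_n}), \label{eqest}
\end{equation}
where $F_n$ is the empirical distribution and $\umed$ is the \emph{uniform median}, whose definition is recalled below. They tabulate the efficiency for the Poisson distributions with means 5, 10 and 20, find values near 0.7, and regard this loss as the price of a low bias.

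We ask how high that price can be. A few values do not settle the question, because the efficiency oscillates with the parameter. Neither does the normal approximation, because count distributions are skewed, and the exponential model shows that the efficiency at a skewed distribution can be well below $2/\pi$. Our answer, for natural exponential families, is that at every value of the parameter
\[
\eff>\frac2\pi\quad\text{for sums of Bernoulli variables,}\qquad
\eff>(\log2)^2\quad\text{under log-concavity.}
\]
The first class includes the Poisson, binomial and noncentral hypergeometric families. Neither constant can be improved, and without log-concavity there is no positive lower bound.

Efficiency bounds over a whole class of distributions go back to Hodges and Lehmann (1956) and Chernoff and Savage (1958), who treated rank procedures in continuous location models. For counts, Kohl (2005) studied the optimally robust estimators of the binomial and Poisson models, including those with minimal bias. Coeurjolly and Rousseau-Tr\'epanier (2019) used the median of a randomly jittered Poisson sample, and noted that its efficiency tends to $2/\pi$ as the mean grows. Denakpo and Ouimet (2026) studied jittered medians for the Skellam distribution. We know of no earlier bound for the efficiency of (\ref{eqest}) that holds at all parameter values, even in the Poisson case. The bound $2/\pi$ fails for the randomly jittered median.

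The problem leads to lower bounds for mean absolute deviations in terms of the standard deviation $\sigma$. For deviations about the mean, Berend and Kontorovich (2013) obtained the bound $\sigma/\sqrt2$ for the binomial distribution with $N\ge2$ trials and success probability in $[1/N,1-1/N]$. Melbourne et al.\ (2025) proved the same bound for log-concave densities, where it is sharp. For deviations about the median of a log-concave density, the proof of Lemma 2.1 in Pinelis (2026) gives $\sigma/2$. We need the exact constants on the integers, and there the choice of center matters. For instance, a Poisson variable with integer mean $\lambda$ has $\E|x-\lambda|<\sigma\sqrt{2/\pi}$ (see Elezovi\'c 2026, Theorem 4.4), whereas we shall see that the opposite inequality holds about every half-integer.

In Section \ref{secEst} we describe the estimator and compute its efficiency. Section \ref{secBounds} states the lower bounds and the inequalities behind them. Section \ref{secAppl} applies them to the Poisson and negative binomial families. The longer proofs are collected in the appendix, Section \ref{secApp}.

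\section{The estimator and its efficiency\label{secEst}}

\subsection{The uniform median}

Let $x$ have distribution $F$ on the integers, with probability function $p(\cdot)$. Put
\[
K=\min\{k:F(k)\ge1/2\},\quad p=p(K),\quad l=\Prob(x<K),\quad r=\Prob(x>K).
\]
The uniform median of Maronna and Yohai (2019) is
\[
\umed(F)=K-\frac12+\frac{1/2-l}{p}.
\]
It is the smallest median of $x+u$, where $u$ is uniform on $[-1/2,1/2]$ and independent of $x$. If $\Psi(y)=\max(\min(2y,1),-1)$, then $\E\Psi(x-\mu)=1-2\Prob(x+u\le\mu)$, and so
\begin{equation}
\umed(F)\le\mu\iff\E\Psi(x-\mu)\le0. \label{equiv}
\end{equation}
The function $\psi(x)=\Psi(x-\umed(F))$ has mean zero. It equals $\mathrm{sign}(x-K)$ for $x\ne K$, and $\psi(K)=(l-r)/p$. If $F$ has variance $\sigma^2\in(0,\infty)$, we put
\begin{equation}
D=\Cov(x,\psi(x))=\E|x-K|,\qquad V=\E\psi(x)^2=l+r+\frac{(r-l)^2}{p}, \label{defDV}
\end{equation}
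and
\begin{equation}
\eff(F)=\frac{D^2}{V\sigma^2}. \label{defeff}
\end{equation}
Since $|\psi|\le1$, we have $1-p\le V\le1$.

\subsection{Asymptotic efficiency}

From now on $F_\theta$ is a natural exponential family,
\begin{equation}
p(k,\theta)=h(k)e^{\theta k}/C(\theta),\qquad\theta\in\Theta, \label{family}
\end{equation}
where $\Theta$ is an open interval and the support of $h$ is an interval of nonnegative integers with at least two points. The function $g(\theta)=\umed(F_\theta)$ is continuous and strictly increasing (see Section \ref{appNormal}), so that (\ref{eqest}) means $\widehat\theta_n=g^{-1}(\umed(F_n))$. If $\umed(F_n)$ lies outside the range of $g$, we take $\widehat\theta_n$ to be the corresponding end of $\Theta$.

\begin{theorem}
\label{thNormal}Let $x_1,\ldots,x_n$ be independent with distribution $F_\theta$, and let $D$ and $V$ be given by (\ref{defDV}) with $F=F_\theta$. Then for every $\theta\in\Theta$
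\[
n^{1/2}(\widehat\theta_n-\theta)\rightarrow_d N(0,V/D^2).
\]
\end{theorem}

Section \ref{appNormal} contains the proof. The Fisher information of (\ref{family}) is $\sigma^2$. Therefore $\eff(F_\theta)$ is the asymptotic efficiency of $\widehat\theta_n$, in this or any smoothly equivalent parametrization.

\textbf{Remark:} When $F_\theta(K)>1/2$, Theorem \ref{thNormal} is equivalent to Theorem 4(a) of Maronna and Yohai (2019). When $F_\theta(K)=1/2$, they describe the limit law as two normal halves with different variances. This is the case for $\umed(F_n)$, whose halves have scales $1/(2p(K))$ and $1/(2p(K+1))$. But the one-sided derivatives of $g$ are $D/(2p(K))$ and $D/(2p(K+1))$, so for $\widehat\theta_n$ the two scales coincide.

\section{Lower bounds for the efficiency\label{secBounds}}

\subsection{The main result}

We consider two conditions on a nondegenerate distribution $F$ on the integers.

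\begin{description}
\item[A1] $F$ is \emph{log-concave}: its support is an interval, and $p(k)^2\ge p(k-1)p(k+1)$ for all $k$.

\item[A2] $F$ is the distribution of the sum of an integer constant, a Poisson variable (possibly zero) and a finite or countable number of Bernoulli variables, all independent.
\end{description}

Convolutions and weak limits preserve log-concavity (see Keilson and Gerber 1971), so A2 implies A1. In the family (\ref{family}) each condition holds for all $\theta$ if it holds for one. For A2 this is because exponential tilting acts separately on each summand.

Condition A2 holds for the Poisson family, and whenever $\sum_kh(k)z^k$ is a polynomial with only real zeros. The latter case covers the binomial family, the noncentral hypergeometric family of the odds ratio in a $2\times2$ table, and the number of alleles in the Ewens sampling formula; see Pitman (1997).

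\begin{theorem}
\label{thMain}
\textbf{(a)} If $F$ satisfies A2, then $\eff(F)>2/\pi$. The constant is the infimum over the Poisson distributions, and also over the binomial distributions.

\textbf{(b)} If $F$ satisfies A1, then $\eff(F)>(\log2)^2$. The constant is the infimum over the geometric distributions.
\end{theorem}

We prove this at the end of Section \ref{secHalf}. It has an immediate consequence for Hampel's problem, which at $F_\theta$ consists of minimizing $\E\,\mathrm{IF}(x)^2$ over the functions $\mathrm{IF}$ such that
\begin{equation}
\E\,\mathrm{IF}(x)=0,\qquad\E\,x\,\mathrm{IF}(x)=1,\qquad\sup|\mathrm{IF}|\le b. \label{hampel}
\end{equation}

\begin{corollary}
For every attainable bound $b$ on the GES, the Hampel-optimal estimator has efficiency greater than $2/\pi$ under A2, and greater than $(\log2)^2$ under A1.
\end{corollary}

\textbf{Proof:} Conditions (\ref{hampel}) give $1=\E(x-K)\mathrm{IF}(x)\le bD$. Hence, whenever they can be met, they are met by $\psi/D$. The minimum is then at most $V/D^2$, and Theorem \ref{thMain} applies.

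\subsection{Deviations about half-integers\label{secHalf}}

The constants in Theorem \ref{thMain} do not bound $D^2/\sigma^2$, so the factor $V$ in (\ref{defeff}) cannot be discarded. We shall trade it for a change of center. Define
\[
H=\min\{\E|x-c|:c\in\mathbb Z+\tfrac12\}.
\]

\begin{lemma}
\label{lemRed}Under A1,
\[
\eff(F)\ge\min\left(\frac{H^2}{\sigma^2},\frac23\right).
\]
\end{lemma}

This is proved in Section \ref{appRed}. Since $2/3>2/\pi$, it remains to bound $H$. The first tool is the characteristic function $\varphi$ of $F$.

\begin{lemma}
\label{lemFourier}Let $T$ be a positive random variable such that
\[
|\varphi(t)|\le\E\exp\left(-2\sigma^2T\sin^2(t/2)\right)\quad\text{for }0\le t\le\pi.
\]
Then $H>\sigma\sqrt{2/\pi}\;\E\sqrt T$.
\end{lemma}

The proof is in Section \ref{appFourier}. Bounding a first absolute moment through the modulus of the characteristic function is the method of Haagerup (1981). The estimate of $|\varphi|$ that we use next was applied by Baillon et al.\ (2016) to the largest probability of a Bernoulli sum.

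\begin{theorem}
\label{thDev}Let $c$ be any half-integer.

\textbf{(a)} Under A2, $\E|x-c|>\sigma\sqrt{2/\pi}$.

\textbf{(b)} Under A1, $\E|x-c|>\sigma\log2$.
\end{theorem}

\textbf{Proof:} Put $y=\sin(t/2)$. For a Bernoulli variable with variance $v$ we have $|\varphi(t)|=(1-4vy^2)^{1/2}\le e^{-2vy^2}$, and for a Poisson variable with variance $v$ we have $|\varphi(t)|=e^{-2vy^2}$. Multiplying, we see that Lemma \ref{lemFourier} applies with $T=1$. This gives (a). Part (b) is proved in Section \ref{appLC}.

\textbf{Remark:} If $x$ has a log-concave density, then $\lfloor nx\rfloor$ satisfies A1 for large $n$, by Pr\'ekopa's theorem. Letting $n\to\infty$ in (b) gives $\E|x-c|\ge\sigma\log2$ for all real $c$, with equality at the median of the exponential distribution.

\medskip

\textbf{Proof of Theorem \ref{thMain}:} The inequalities follow from Lemma \ref{lemRed} and Theorem \ref{thDev}. To see that they are sharp, suppose that along a sequence of distributions $(x-\E x)/\sigma$ converges in distribution to a continuous variable $y$. Then $p\to0$, and so $V\to1$. The standardized variables are uniformly integrable and $K$ is a median, so $D/\sigma\to\min_c\E|y-c|$.

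For Poisson distributions with growing mean, and for binomial distributions with a growing number of trials and fixed success probability, $y$ is standard normal and the limit is $\sqrt{2/\pi}$. For geometric distributions with growing mean, $y+1$ is standard exponential and the limit is $\log2$. This completes the proof.

\section{Application to the Poisson and negative binomial distributions\label{secAppl}}

For the Poisson distribution with mean $\lambda$, Table \ref{tabEff} shows the values of (\ref{defeff}) at $\lambda=5$, 10 and 20. They are between 0.01 and 0.02 above those reported by Maronna and Yohai (2019). The table also includes some values of $\lambda$ at which $F_\lambda(K)=1/2$. At these points $V=1$ and $D=2\lambda p$, so that $\eff=4\lambda p^2$. The efficiency there is markedly lower than at the nearby integers, and is already within 0.01 of the bound $2/\pi$ at $\lambda=4.671$.

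\begin{table}[tbp]
\centering
\caption{Asymptotic efficiencies at the Poisson distribution. A star marks the means with $F_\lambda(K)=1/2$.\label{tabEff}}
\begin{tabular}{lcc}\hline
$\lambda$ & Uniform median & Jittered median\\\hline
$0.693^*$ & 0.693 & 0.693\\
$1.678^*$ & 0.659 & 0.659\\
$4.671^*$ & 0.644 & 0.644\\
$5$ & 0.731 & 0.616\\
$9.669^*$ & 0.640 & 0.640\\
$10$ & 0.705 & 0.626\\
$19.668^*$ & 0.638 & 0.638\\
$20$ & 0.686 & 0.631\\\hline
\end{tabular}
\end{table}

The last column refers to the estimator that equates $g(\theta)$ to the sample median of $x_i+u_i$, with simulated uniform variables $u_i$. Apart from its calibration, this is the estimator of Coeurjolly and Rousseau-Tr\'epanier (2019). Its score $\mathrm{sign}(x+u-g(\theta))$ has variance 1, and its conditional mean given $x$ is $\psi(x)$. The proof of Theorem \ref{thNormal} therefore shows that its efficiency is $D^2/\sigma^2$. This can be below $2/\pi$, and for $\lambda\le\log2$ it equals $\lambda$. Thus the lower bounds depend on averaging over the jitter instead of simulating it.

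The negative binomial family with known shape $\nu>0$ has $h(k)=\Gamma(k+\nu)/k!$ and $\theta<0$. It satisfies A1 exactly when $\nu\ge1$.

\begin{corollary}
For the negative binomial family with shape $\nu\ge1$ and every $\theta$,
\[
\eff(F_\theta)>\max\left((\log2)^2,\ \frac2\pi\,\frac{\nu}{\nu+1}\right).
\]
For every $\nu>0$ there is a $\theta$ with $\eff(F_\theta)<\nu$.
\end{corollary}

\textbf{Proof:} The mean is $\nu e^\theta/(1-e^\theta)$, the variance is $\sigma^2=\nu e^\theta/(1-e^\theta)^2$, and
\[
|\varphi(t)|=\left(1+4\sigma^2\nu^{-1}\sin^2(t/2)\right)^{-\nu/2}.
\]
So Lemma \ref{lemFourier} applies with $T$ gamma distributed, with mean 1 and shape $a=\nu/2$. The log-convexity of $\Gamma$ gives $\Gamma(a+1)^2\le(a+\frac12)\Gamma(a+\frac12)^2$, whence
\[
(\E\sqrt T)^2=\frac{\Gamma(a+1/2)^2}{a\,\Gamma(a)^2}\ge\frac{\nu}{\nu+1}.
\]
The lower bound now follows from Lemma \ref{lemRed} and Theorem \ref{thMain}(b). For the last statement choose $\theta$ with $p(0,\theta)=1/2$. Then $K=0$, $V=1$ and $D=\E x$, so that $\eff(F_\theta)=\nu e^\theta<\nu$.

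\medskip

Letting $\nu\to0$ shows that no positive bound holds for all families (\ref{family}). The lower bound in the corollary is sharp for $\nu=1$ and in the limit $\nu\to\infty$. We have not determined the exact infimum for the intermediate shapes.

\section{Appendix: Proofs of results\label{secApp}}

\subsection{Proof of Theorem \ref{thNormal}\label{appNormal}}

The probability $\Prob_\theta(x+u\le\mu)$ is continuous in $(\theta,\mu)$, and is strictly increasing in $\mu$ where it lies in $(0,1)$. Hence $g$ is continuous.

Put $\psi_t(x)=\Psi(x-g(t))$. This function is nondecreasing, and it is not constant on the support because $\Cov_t(x,\psi_t(x))>0$ by (\ref{defDV}). Therefore
\begin{equation}
\frac{\partial}{\partial s}\E_s\psi_t(x)=\Cov_s(x,\psi_t(x))>0\quad\text{for all }s\in\Theta. \label{deriv}
\end{equation}
Since $\E_t\psi_t(x)=0$, it follows from (\ref{equiv}) that $g$ is strictly increasing. Using (\ref{equiv}) again, for $t\in\Theta$ we have
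\[
\widehat\theta_n\le t\iff\sum_{i=1}^n\psi_t(x_i)\le0.
\]

Fix a real $z$ and put $t_n=\theta+zn^{-1/2}$. Then $\psi_{t_n}\to\psi_\theta$ uniformly, so the variance of $\psi_{t_n}(x)$ under $F_\theta$ tends to $V>0$. By (\ref{deriv}),
\[
n^{1/2}\E_\theta\psi_{t_n}(x)=-n^{1/2}\int_\theta^{t_n}\Cov_s(x,\psi_{t_n}(x))\,ds\rightarrow-zD.
\]
The summands are bounded, so Lindeberg's theorem gives $\Prob(\widehat\theta_n\le t_n)\to\Phi(zD/\sqrt V)$, where $\Phi$ is the standard normal distribution function. This is the assertion.

\subsection{Tails of log-concave distributions}

Log-concavity is preserved by integer shifts, by reflection, and by conditioning on a half-line. We shall use the following discrete form of the classical inequalities for increasing hazard rates (Barlow et al.\ 1963).

\begin{lemma}
\label{lemTail}Let $x$ be log-concave, possibly degenerate, and put $S(k)=\Prob(x\ge k)$. Then $S(k+1)/S(k)$ is nonincreasing where $S(k)>0$. If $x\ge0$ and $\E x=\tau$, then
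\begin{equation}
\Prob(x=0)\le\frac1{1+\tau}\qquad\text{and}\qquad\E x^2\le2\tau^2+\tau. \label{tail}
\end{equation}
\end{lemma}

\textbf{Proof:} On the support, $S(k)/p(k)=\sum_{j\ge0}p(k+j)/p(k)$ is nonincreasing, which gives the first claim. If $x\ge0$ then $S(0)=1$, and so $S(i+j)\le S(i)S(j)$ for $i,j\ge0$. In particular $S(j)\le S(1)^j$, and summing over $j\ge1$ gives the first inequality in (\ref{tail}). Summing $S(i+j)\le S(i)S(j)$ over $i,j\ge1$ gives $\E x(x-1)/2\le\tau^2$, which is the second.

\subsection{Proof of Lemma \ref{lemRed}\label{appRed}}

If $D^2/V\ge H^2$ there is nothing to prove. We assume that $D^2/V<H^2$ and show that $V\sigma^2\le\frac32D^2$.

Let $z=x-K$. We shall use only formulas (\ref{defDV}), log-concavity, and the facts $p>0$ and $l,r\le1/2$. Replacing $z$ by $-z$ if necessary, we may thus assume that $r\ge l$. Put
\[
q=r+l=1-p,\qquad d=r-l,\qquad\delta=d/p\in[0,1].
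\]
Then $V=q+\delta d$, and expanding shows that
\begin{equation}
1-V=p(1-\delta^2),\qquad V+\delta=2r(1+\delta),\qquad V-\delta=2l(1-\delta). \label{ident}
\end{equation}
In particular $\delta\le V$ and $\delta\le r(1+\delta)$. Put also
\[
e_+=\E(z-1)_+,\qquad e_-=\E(-z-1)_+,\qquad e=e_++e_-,
\]
where $y_+=\max(y,0)$. Then $D=q+e$ and $\E z=d+e_+-e_-$.

We first show that $e$ is small. By (\ref{ident}),
\[
H\le\E|z-\tfrac12|=D+\tfrac12-r=D+\frac{1-V}{2(1+\delta)}.
\]
With $t=\sqrt V$, the assumption $D<tH$ gives $2(1+\delta)D(1-t)<t(1-t^2)$. Hence $t<1$ and $2(1+\delta)D<t+V$. By (\ref{ident}) we have $2(1+\delta)q=2V+4\delta l$, and subtracting yields
\begin{equation}
(1+\delta)e+2\delta l<\frac{t(1-t)}2\le\frac18. \label{small1}
\end{equation}
Since $t(1-t)\le(1-t^2)/2=p(1-\delta^2)/2$, we also get
\begin{equation}
e/p<(1-\delta)/4. \label{small2}
\end{equation}

Next we bound the variance. Let $\tau_+=e_+/r$ and $\tau_-=e_-/l$, with $\tau_-=0$ if $l=0$. Apply the first inequality in (\ref{tail}) to $z$ given $z\ge0$. It reads $p(p+2r+e_+)\le(p+r)^2$, that is, $pe_+\le r^2$. Thus $\tau_+^2\le e_+/p$, and in the same way $\tau_-^2\le e_-/p$. By (\ref{small2}),
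\begin{equation}
\tau_\pm\le\frac{\sqrt{1-\delta}}2\le\frac12,\qquad(1+\delta)e_-\le\frac{(1+\delta)\sqrt{1-\delta}}{2}\,l\le\frac34\,l. \label{small3}
\end{equation}
The second inequality in (\ref{tail}), applied to $z-1$ given $z\ge1$, yields
\[
\E(z_+)^2\le r(1+3\tau_++2\tau_+^2)\le r+4e_+.
\]
Adding the corresponding bound for $-z$, we obtain
\[
\sigma^2\le q+4e-d^2-2d(e_+-e_-).
\]

Now $V(q-d^2)=q^2+\delta d(q^2-d^2)=q^2+4\delta drl$ and $4Ve=4qe+4\delta de$. Therefore $V\sigma^2\le q^2+4qe+R$, where
\[
R=4\delta drl+2d\left[(2\delta-V)e_++(2\delta+V)e_-\right].
\]
Because $\delta\le V$, the expression in brackets is at most
\[
\delta e+(\delta+V)e_-\le r(1+\delta)(e+2e_-).
\]
Using (\ref{small1}), (\ref{small3}) and $r\le1/2$, we get
\[
R\le2dr\left[2\delta l+(1+\delta)e+2(1+\delta)e_-\right]\le2dr\left(\frac18+\frac{3l}2\right)\le(r-l)\left(\frac r4+\frac{3l}2\right).
\]
The last expression equals $q^2/3-(r^2-7rl+22l^2)/12$, which is at most $q^2/3$. Hence
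\[
V\sigma^2\le\frac43q^2+4qe=\frac32(q+e)^2-\frac{(q-3e)^2}6\le\frac32D^2,
\]
as required.

\subsection{Proof of Lemma \ref{lemFourier}\label{appFourier}}

For an integer $k$, the integral of Fej\'er's kernel gives
\[
|k|=\frac1\pi\int_0^\pi\frac{1-\cos kt}{2\sin^2(t/2)}\,dt.
\]
If $w$ is a half-integer, then $|w|$ is the average of $|w-\frac12|$ and $|w+\frac12|$, and so
\[
|w|=\frac1\pi\int_0^\pi\frac{1-\cos(wt)\cos(t/2)}{2\sin^2(t/2)}\,dt.
\]
Take $w=x-c$, where $c$ is a half-integer at which $H$ is attained. The integrand is nonnegative, so we may take expectations under the integral. Put $Q(y)=\E\exp(-2\sigma^2Ty^2)$. Since $\E\cos(wt)\le|\varphi(t)|$, the substitution $y=\sin(t/2)$ gives
\[
\pi H\ge\int_0^1\frac{(1-y^2)^{-1/2}-Q(y)}{y^2}\,dy.
\]
The function $((1-y^2)^{-1/2}-1)/y^2$ has primitive $(1-\sqrt{1-y^2})/y$, so its integral over $(0,1)$ is $1=\int_1^\infty y^{-2}dy$. As $Q>0$, it follows that
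\[
\pi H\ge\int_0^1\frac{1-Q(y)}{y^2}\,dy+\int_1^\infty\frac{dy}{y^2}>\int_0^\infty\frac{1-Q(y)}{y^2}\,dy=\sigma\sqrt{2\pi}\;\E\sqrt T.
\]
The last step uses $\int_0^\infty(1-e^{-ay^2})y^{-2}dy=\sqrt{\pi a}$.

\subsection{Proof of Theorem \ref{thDev}(b)\label{appLC}}

We shall compare the tails of $x$ with geometric ones. For densities, Melbourne et al.\ (2025) make a comparison with two-sided exponential laws. On the lattice the point where the two tails meet can move only by whole steps, and we must control the resulting error.

Write $L=\log2$. For $y=x+\frac12$, the second inequality in (\ref{tail}) reads
\begin{equation}
\E y^2+\tfrac14\le2(\E y)^2. \label{half}
\end{equation}
If $x$ lies on one side of $c$, this gives $\sigma<\E|x-c|$ and we are done. Otherwise define
\[
\gamma=\E(x-c\mid x>c),\qquad\gamma\beta_0=\E(c-x\mid x<c),\qquad\eta=\frac1{2\gamma}.
\]
By reflection we may assume that $\beta_0\le1$. Since $|x-c|\ge1/2$, we have $\eta\le\beta_0$. Put
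\[
Y_j=(x-c+j)/\gamma=Y_0+2\eta j,\qquad j=0,1,\ldots
\]
These variables take values in the odd multiples of $\eta$ and have a common variance $s^2$. By (\ref{half}), if $Y$ is $Y_j$ or $-Y_j$ and $\Prob(Y>0)>0$, then
\begin{equation}
\E(Y^2+\eta^2)1_{\{Y>0\}}\le\frac{2(\E Y_+)^2}{\Prob(Y>0)}. \label{side}
\end{equation}
Let
\[
w_0=\Prob(x>c),\qquad v_0=1-w_0,\qquad\xi_0=w_0(1+\beta_0)-1,
\]
and $m=\E|Y_0|=w_0+v_0\beta_0\le1$. We have to show that $m>Ls$.

\medskip

\textbf{Step 1: The easy cases.} From (\ref{side}),
\begin{equation}
s^2+\eta^2\le2w_0+2v_0\beta_0^2-(w_0-v_0\beta_0)^2=m^2+2w_0v_0(1+\beta_0^2). \label{easy}
\end{equation}
Since $4w_0v_0\beta_0\le m^2\le1$, this implies
\[
\frac{s^2}{m^2}\le2+\frac{(1-\beta_0)^2}{2\beta_0}-\eta^2.
\]
If $\beta_0\ge0.67$, the right side is less than $2.0813$, whereas $L^{-2}=2.08136\ldots$ If $\eta\ge1/2$, then $\beta_0\ge1/2$ and the right side is at most 2.

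If $\xi_0\ge0$, then $m=\beta_0+w_0(1-\beta_0)\ge(1+\beta_0^2)/(1+\beta_0)$. Hence $m^2\ge(1+\beta_0^2)/2$, and (\ref{easy}) gives $s^2\le2m^2$.

In all these cases $m>Ls$. We may therefore assume that
\begin{equation}
\beta_0<0.67,\qquad\eta<1/2,\qquad\xi_0<0. \label{hard}
\end{equation}

\textbf{Step 2: A variance bound for each center.} Put $\rho=(1-\eta)/(1+\eta)$ and $w_j=w_0\rho^{-j}$, so that
\begin{equation}
w_{j+1}=w_j+\eta(w_j+w_{j+1}). \label{recw}
\end{equation}
Let
\[
W_j=\Prob(Y_j>0),\qquad A_j=\E(Y_j)_+,\qquad M_j=\E(Y_j^2+\eta^2)1_{\{Y_j>0\}}.
\]
By (\ref{tail}), $\Prob(x=c+\frac12\mid x>c)\le1/(\gamma+\frac12)=1-\rho$. The monotonicity in Lemma \ref{lemTail} then gives $W_j/W_{j+1}\ge\rho$ for all $j\ge0$, and hence $W_j\le w_j$. Separating the events $Y_j>0$ and $Y_j=-\eta$, we find
\[
A_{j+1}=A_j+\eta(W_j+W_{j+1}),\qquad M_{j+1}=M_j+2\eta(A_j+A_{j+1}).
\]
We have $A_0=w_0$, and $M_0\le2w_0$ by (\ref{side}). Induction with (\ref{recw}) now shows that $A_j\le w_j$ and $M_j\le2w_j$ for all $j$.

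Put $v_j=1-w_j$ and $b_j=1-\E Y_j=b_0-2\eta j$. When $v_j>0$, define $\beta_j$ and $\xi_j$ by
\[
b_j=v_j(1+\beta_j),\qquad\xi_j=w_j(1+\beta_j)-1=\beta_j-b_j.
\]
For $j=0$ this agrees with the earlier notation. We have
\[
\Prob(Y_j<0)\ge v_j,\qquad\E(-Y_j)_+=A_j-\E Y_j\le v_j\beta_j.
\]
Since $|Y_j|\ge\eta$, it follows that $\beta_j\ge\eta$. Applying (\ref{side}) to $-Y_j$ and adding $M_j$, we get
\begin{equation}
s^2+\eta^2\le2w_j+2v_j\beta_j^2-(1-b_j)^2=1+\beta_j^2-\xi_j^2. \label{varj}
\end{equation}

\textbf{Step 3: Choice of the center.} Suppose that $v_j>0$ and $\xi_j<-\eta$. Then $w_j<(1-\eta)/(1+\beta_j)\le\rho$, so that $v_{j+1}>0$. Moreover $v_j-v_{j+1}=2\eta w_j/(1-\eta)$, and thus
\[
(1+\beta_j)v_{j+1}=b_j-2\eta\,\frac{1+\xi_j}{1-\eta}>b_{j+1}.
\]
Hence $\beta_{j+1}<\beta_j$ and $1+\xi_{j+1}<(1+\xi_j)/\rho<1+\eta$.

Because $w_j\to\infty$, this step can be repeated only finitely often. Starting from (\ref{hard}), we therefore reach an index $j\ge0$ with $v_j>0$ such that $\beta=\beta_j$ and $\xi=\xi_j$ satisfy
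\begin{equation}
|\xi|\le\eta\le\beta<0.67. \label{window}
\end{equation}

\textbf{Step 4: A lower bound for $m$.} Put
\[
\kappa=\frac{2\eta}{\log(1/\rho)}=\frac{\eta}{\mathrm{artanh}\,\eta}\in(0,1),\qquad f_\kappa(y)=y-\kappa\log(1+y).
\]
We have $2\eta j=\kappa\log(w_j/w_0)$ and $w_j=(1+\xi)/(1+\beta)$. Therefore
\[
m=2A_0-\E Y_0=2w_0-1+b_j+2\eta j=(2w_0-\kappa\log w_0-1)+f_\kappa(\beta)-f_\kappa(\xi).
\]
As a function of $w_0$, the term in parentheses is smallest at $\kappa/2$. So it is at least
\[
m_0=\kappa-1+\kappa\log(2/\kappa).
\]
For $0\le y\le\eta$ we have $f_\kappa(-y)-f_\kappa(y)=2(\kappa\,\mathrm{artanh}\,y-y)\le0$, because $\mathrm{artanh}(y)/y$ is increasing. Hence $f_\kappa(\xi)\le f_\kappa(|\xi|)$. Since $\kappa<1$ and $|\xi|\le\beta$, we obtain
\[
m\ge m_0+f_1(\beta)-f_1(|\xi|).
\]
On the other hand, (\ref{varj}) gives $s\le(1+s^2)/2\le1+(\beta^2-\xi^2-\eta^2)/2$. Thus
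\begin{equation}
m-Ls\ge\left(m_0-L+\frac{L\eta^2}2\right)+\chi(\beta)-\chi(|\xi|), \label{final}
\end{equation}
where $\chi(y)=y-\log(1+y)-Ly^2/2$.

\medskip

\textbf{Step 5: Two elementary estimates.} Since $\eta<1/2$,
\[
\frac1\kappa\le1+\frac{\eta^2}3+\frac{4\eta^4}{15}\le1+\frac{3\eta^2}8+\frac{9\eta^4}{64}\le\frac1{1-3\eta^2/8}.
\]
So $\omega=1-\kappa$ satisfies $\omega\le3\eta^2/8\le3/32$. The inequality $\log(1/\kappa)\ge2\omega/(2-\omega)$ gives $m_0\ge L-L\omega-\omega^2/(2-\omega)$. Consequently
\begin{equation}
m_0-L+\frac{L\eta^2}2\ge\left(\frac L8-\frac9{488}\right)\eta^2>\frac{\eta^2}{16}. \label{est1}
\end{equation}

Next, $\chi'(y)=y\left((1+y)^{-1}-L\right)$, so on $[0,\infty)$ the function $\chi$ first increases and then decreases. By (\ref{window}),
\[
\chi(\beta)\ge\min\left(\chi(|\xi|),\chi(0.67)\right).
\]
The function $\chi(y)-y^2/16$ attains its maximum on $[0,\infty)$ at $y=(L+\frac18)^{-1}-1$, where its value is $0.00135\ldots$ This is less than $\chi(0.67)=0.00159\ldots$ It follows that
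\begin{equation}
\chi(\beta)-\chi(|\xi|)\ge-\frac{\xi^2}{16}\ge-\frac{\eta^2}{16}. \label{est2}
\end{equation}
Substituting (\ref{est1}) and (\ref{est2}) in (\ref{final}) yields $m>Ls$, which completes the proof.

\medskip

\textbf{References}

Baillon, J.-B., Cominetti, R. and Vaisman, J. (2016). A sharp uniform bound for the distribution of sums of Bernoulli trials. \emph{Combinatorics, Probability and Computing}, \textbf{25}, 352--361.

Barlow, R.E., Marshall, A.W. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics}, \textbf{34}, 375--389.

Berend, D. and Kontorovich, A. (2013). A sharp estimate of the binomial mean absolute deviation with applications. \emph{Statistics and Probability Letters}, \textbf{83}, 1254--1259.

Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Annals of Mathematical Statistics}, \textbf{29}, 972--994.

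Coeurjolly, J.-F. and Rousseau-Tr\'epanier, J. (2019). The median of a jittered Poisson distribution. arXiv:1901.05367.

Denakpo, M.A. and Ouimet, F. (2026). Robust estimation for the difference parameter of the Skellam distribution. arXiv:2612.15151.

Elezovi\'c, N. (2026). The mean absolute deviation of the classical discrete distributions: collapse identities, complete asymptotic expansions, and enveloping series. arXiv:2608.06232.

Haagerup, U. (1981). The best constants in the Khintchine inequality. \emph{Studia Mathematica}, \textbf{70}, 231--283.

Hampel, F.R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, \textbf{69}, 383--393.

Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Annals of Mathematical Statistics}, \textbf{27}, 324--335.

Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. \emph{Journal of the American Statistical Association}, \textbf{66}, 386--389.

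Kohl, M. (2005). \emph{Numerical Contributions to the Asymptotic Theory of Robustness}. Doctoral thesis, Universit\"at Bayreuth.

Maronna, R.A. and Yohai, V.J. (2019). Optimal robust estimators for families of distributions on the integers. arXiv:1911.03982.

Melbourne, J., Roysdon, M., Tang, C. and Tkocz, T. (2025). From simplex slicing to sharp reverse H\"older inequalities. arXiv:2505.00944.

Pinelis, I. (2026). One-sided concentration near the mean of log-concave distributions. arXiv:2602.06804.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, \textbf{77}, 279--303.

\end{document}
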